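\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sg}{\mathtt{s}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}
\title{Selective Inference for Survey-Weighted Generalized Linear Models with Data-Driven Penalties: Cross-Validation and High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
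\maketitle

\begin{abstract}
The existing theory of selective inference for $\ell_1$-penalized, survey-weighted generalized linear models assumes a deterministic penalty and fewer than $\sqrt n$ covariates. We allow the penalty to be chosen from the same sample and the number $p$ of covariates to exceed $n$. After cross-validation, the usual 95\% selective interval can have limiting conditional coverage below 1\%. We correct it by repeating the cross-validation with tilted survey weights. With $N$ candidate penalties and models of size at most $m$, the absolute error in conditional coverage, averaged over the selected model, is $O(N^2\{(m\log np)^{10}/n\}^{1/8})$. No noise is added to the selection step, and selection probabilities may vanish. After bootstrapping after cross-validation, we prove that the usual interval needs no correction.

\medskip\noindent\textbf{Keywords:} Average marginal effect, Cross-validation, Exponential tilting, High dimension, Selective inference, Survey data
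\end{abstract}

\section{Introduction}

Large surveys record many candidate regressors, and researchers often choose among them by $\ell_1$-penalized maximum likelihood (PML). The penalty is usually chosen from the data too, most often by cross-validation (CV). The selected model then depends on the sample twice.

Selective inference (SI) accounts for model selection by conditioning on it. \citet{Lee} derived exact intervals in the Gaussian linear model by writing the selection event as a polyhedron, and \citet{TT} carried the construction over to generalized linear models (GLMs). For non-Gaussian errors, \citet{TRTW} prove validity in fixed dimension and \citet{Tian} give unconditional results in high dimension.

\citet{JT}, henceforth JT, prove conditional validity in survey-weighted GLMs for pseudo-true coefficients and average marginal effects (AMEs). Their Proposition 3.2 requires a deterministic penalty and $p^2(\log 2p)^6/n\to0$. It also requires the selection probability and the nonzero polyhedral slopes to stay away from zero. As they note, it covers neither CV nor the penalty used in their application, which is chosen by the bootstrapping after cross-validation (BCV) method of \citet{CS}.

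We prove three results. First, a corrected interval is valid after $K$-fold CV, conditionally on the selected model. The model size and $\log p$ may grow as powers of $n$, and the conditions on selection probabilities and slopes are not needed. Second, JT's own interval is valid after BCV, again with $p$ far larger than $n$. Third, their interval is not valid after CV, even when $p=1$.

The closest earlier work on tuning is as follows. \citet{Loftus} and \citet{Duy} condition on CV in the Gaussian linear model, and \citet{Kat} automate such computations. \citet{Shen} apply this approach to a linearized GLM treated as Gaussian; their limit theorem concerns the estimator before selection. \citet{MXT} prove conditional validity for fixed $p$, but only after adding Gaussian noise to the CV curve, because differences along the unrandomized curve are not asymptotically Gaussian. \citet{Perry} also add noise. Undercoverage after CV was observed numerically by \citet{BLP} and \citet{MXT}. We know of no earlier proof of conditional validity after unrandomized CV in a GLM of growing dimension.

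Rerunning a selection algorithm along a line is an idea used by \citet{MTT} and \citet{Duy}; see \citet{Liu} and \citet{He} for other methods based on simulation. Reweighting observations along an influence function goes back to \citet{Efron}. Our proof rests on a coupling form of Le Cam's third lemma and on bounds for the probability that a fit or a CV comparison is nearly tied. The bound for CV uses an inequality of \citet{Kane}.

Section~\ref{s:model} describes the model and the tuning rules, Section~\ref{s:si} gives the intervals and the results, and Section~\ref{s:conc} lists what remains open. Proofs are in the appendices.

\paragraph{Notations and terminology.}
We write $\phi$, $\Phi$ and $\gamma$ for the standard normal density, distribution function and measure, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\|\cdot\|_2$ for the Euclidean or spectral norm. For a matrix $H$, $H_M^-$ is the inverse of its $(M,M)$ block, padded with zeros. The coordinate vectors are $e_j$. Positive constants $c,C$ depend only on the constants in the assumptions and on the GLM family.

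\section{Model}\label{s:model}

We observe outcomes $y_i$, covariates $x_i\in\mathbb R^{d+p}$ and survey weights $w_i$ for $i\le n$, with $d,p\ge1$ and $n\ge3$. The weighted loss is $g_i(\theta)=w_i\{a(x_i^\top\theta)-y_ix_i^\top\theta\}$, where $a\in C^3(\mathbb R)$ is fixed and $a''>0$. The GLM may be misspecified. Put
\[
s_i(\theta)=-\nabla g_i(\theta),\qquad S(\theta)=\frac1n\sum_is_i(\theta),\qquad \hat H(\theta)=\frac1n\sum_i\nabla^2g_i(\theta).
\]

\paragraph{$\ell_1$-PML and selected model.}
Let $|\theta|_1=\sum_{j>d}|\theta_j|$. Given a penalty $\hat\lambda$, the estimator $\hat\theta$ minimizes $n^{-1}\sum_ig_i(\theta)+\hat\lambda|\theta|_1$. The \emph{label} of a vector $\theta$ is the pair $(M,\sg)$, where $M=\{1,\dots,d\}\cup\operatorname{supp}(\theta)$ and $\sg_j=1(j>d)\operatorname{sign}(\theta_j)$. The label of $\hat\theta$ is $(\hat M,\hat\sg)$. Minimizers are chosen measurably if they are not unique.

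For a size bound $m=m_n\ge d$, define
\[
\cM=\{M\supseteq\{1,\dots,d\}:|M|\le m\},\qquad \ell=\log(np),\qquad L=m\ell .
\]
A vector is \emph{small} if its model belongs to $\cM$, and \emph{large} otherwise.

\paragraph{Target parameter.}
The pseudo-true value $\theta_M^*$ minimizes $\sum_i\E g_i(\theta)$ over vectors supported on $M$. Each $M\in\cM$ comes with a function $h_M$, and the target is
\[
\rho_M=\E\hat\rho_M(\theta_M^*),\qquad \hat\rho_M(\theta)=\frac{\sum_iw_ih_M(x_i,\theta)}{\sum_iw_i}.
\]
Taking $h_M=\theta_j$ gives a coefficient, and taking the marginal effect of regressor $j$ gives its AME. Derivatives of $h_M$ are taken in the coordinates of $M$ and padded with zeros.

\paragraph{Cross-validation.}
Fix folds $I_1,\dots,I_K$ and a grid $\lambda_1>\dots>\lambda_N>0$. The training fit $\hat\theta_{-k}(\lambda)$ minimizes $\frac{K}{(K-1)n}\sum_{i\notin I_k}g_i(\theta)+\lambda|\theta|_1$, and
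\[
\CV(\lambda)=\sum_{k=1}^K\sum_{i\in I_k}g_i\big(\hat\theta_{-k}(\lambda)\big).
\]
We set $\CV(\lambda)=\infty$ if a training fit is large or does not exist. The penalty $\hat\lambda_{\CV}$ is the largest minimizer of $\CV$ on the grid. The size cap has no effect when $m=d+p$, and Corollary~\ref{c:model} also treats CV without it.

\paragraph{Bootstrapping after cross-validation.}
For $i\in I_k$ let $\check s_i=s_i(\hat\theta_{-k}(\hat\lambda_{\CV}))$, and let $\xi_i$ be independent standard normal multipliers. For a fixed $c_0>0$, the penalty $\hat\lambda_{\rm BCV}$ is $c_0$ times the conditional $(1-\alpha)$-quantile of $\max_{j>d}|n^{-1}\sum_i\xi_i\check s_{ij}|$. The quantile may be exact, or it may be the $\lceil(1-\alpha)B\rceil$th smallest of $B$ draws.

\section{Selective Inference}\label{s:si}

\subsection{Construction of selective confidence intervals}

\paragraph{One-step estimator.}
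On $\{\hat M=M,\hat\sg=\sg\}$, write $\hat H=\hat H(\hat\theta)$, $\hat\eta=\hat H_M^-\nabla\hat\rho_M(\hat\theta)$ and $\hat w=n^{-1}\sum_iw_i$. The one-step estimator and its estimated influence values are
\[
\tilde\rho=\hat\rho_M(\hat\theta)+\hat\eta^\top S(\hat\theta),\qquad
\hat\omega_i=\hat\eta^\top s_i(\hat\theta)+w_i\{h_M(x_i,\hat\theta)-\hat\rho_M(\hat\theta)\}/\hat w .
\]
As in JT, the sample is divided into groups, such as strata. Let $n_i$ be the size of the group containing $i$ and $\bar\omega_i$ the mean of the influence values in that group. Put
\[
\hat\sigma^2=\frac1n\sum_i\frac{n_i}{n_i-1}(\hat\omega_i-\bar\omega_i)^2,\qquad
\hat\psi_i=\frac{n_i}{n_i-1}\,\frac{\hat\omega_i-\bar\omega_i}{\hat\sigma},\qquad
\hat v=\frac1n\sum_is_i(\hat\theta)\hat\psi_i .
\]

\paragraph{Polyhedral constraints.}
Move $\tilde\rho$ by $t$ standard errors and $\sqrt nS$ by $t\hat v$. The linearized Karush--Kuhn--Tucker (KKT) conditions continue to hold on the interval
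\[
\mathcal I=\Big\{t:\ \min_j\sg_j\big(\sqrt n\hat\theta+t\hat H_M^-\hat v\big)_j\ge0,\quad
\big\|\sqrt nS(\hat\theta)+t(\hat v-\hat H\hat H_M^-\hat v)\big\|_\infty\le\sqrt n\hat\lambda\Big\}.
\]
The truncation interval of JT, computed with their grouped covariance estimator, is $\sqrt n\tilde\rho+\hat\sigma\mathcal I$.

\paragraph{Tilted survey weights.}
Let $\hat\lambda_{\CV}(t)$ be the penalty chosen by CV, with the same folds and grid, when the weights are replaced by
\[
w_i(t)=w_i\big(1+t\hat\psi_i/\sqrt n\big)_+ .
\]
Computing it requires only a weighted $\ell_1$-PML routine. Our correction removes from $\mathcal I$ the points at which CV would choose another penalty:
\[
\mathcal I_{\CV}=\{t\in\mathcal I:\hat\lambda_{\CV}(t)=\hat\lambda\}.
\]

\paragraph{Selective confidence interval.}
For $\mathcal T\in\{\mathcal I,\mathcal I_{\CV}\}$ and $\hat T(\rho)=\sqrt n(\tilde\rho-\rho)/\hat\sigma$, define
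\[
U_{\mathcal T}(\rho)=\frac{\int_{\mathcal T\cap(-\infty,0]}\phi(\hat T(\rho)+t)\,dt}{\int_{\mathcal T}\phi(\hat T(\rho)+t)\,dt},
\]
with the value $1/2$ if this is undefined. It is monotone in $\rho$, so $\{\rho:\zeta/2\le U_{\mathcal T}(\rho)\le1-\zeta/2\}$ is an interval. The choice $\mathcal T=\mathcal I$ gives JT's interval $\mathrm{CI}^{\rm JT}$, and $\mathcal T=\mathcal I_{\CV}$ gives the corrected interval $\mathrm{CI}^{\CV}$. The two agree when $N=1$. We write $U^{\rm JT}$ and $U^{\CV}$ for the pivots at $\rho=\rho_{\hat M}$.

\subsection{Asymptotic validity}

For a pivot $U$ and an event $E$, let
\[
\err(U,E)=\sup_{0\le x\le1}|P(U\le x,\,E)-xP(E)|.
\]
Coverage given $E$ differs from $1-\zeta$ by at most $2\err(U,E)/P(E)$. Let $E_{M,\sg}=\{\hat M=M,\hat\sg=\sg\}$. Sums and maxima over $(M,\sg)$ run over all labels with $M\in\cM$. The assumptions are stated at the end of this subsection.

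\begin{proposition}[Validity after cross-validation]\label{p:cv}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold and let $\hat\lambda=\hat\lambda_{\CV}$. Then
\[
\sum_{l=1}^N\sum_{M,\sg}\err\big(U^{\CV},E_{M,\sg}\cap\{\hat\lambda=\lambda_l\}\big)\le\delta_n:=CN^2\Big(\frac{L^{10}}n\Big)^{1/8}.
\]
\end{proposition}

\begin{corollary}[Model-conditional validity]\label{c:model}
Under the same conditions, for every $\zeta\in(0,1)$,
\[
\sum_{M\in\cM}P(\hat M=M)\,\big|P(\rho_M\in\mathrm{CI}^{\CV}\mid\hat M=M)-(1-\zeta)\big|\le2\delta_n .
\]
If $\hat\lambda$ is chosen by CV without the size cap, the bound becomes $2\delta_n+2\pi_n$, where $\pi_n$ is the probability that the training fits at $\hat\lambda$ are not all small.
\end{corollary}

In particular, suppose that $\delta_n\to0$ and $P(|\hat M|\le m)\to1$. Then coverage conditional on the model actually selected tends to $1-\zeta$ in probability, even if every single model has vanishing probability. For bounded $N$ and $m$, $\delta_n\to0$ whenever $\log p=o(n^{1/10})$.

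\begin{proposition}[Penalties that need no correction]\label{p:bcv}
Let Assumption~\ref{a:1} hold. Let $\hat\lambda>0$ be any statistic, let $0<\lambda\le C\sqrt{\ell/n}$ be deterministic, and put $D_n=\sqrt n|\hat\lambda-\lambda|$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $(L^3+\ell^9)/n\to0$ and $L^{1/2}D_n\to_p0$, then $\max_{M,\sg}\err(U^{\rm JT},E_{M,\sg})\to0$.
\item If $L^7/n\to0$ and $L^{3/2}D_n\to_p0$, then $\sum_{M,\sg}\err(U^{\rm JT},E_{M,\sg})\to0$.
\item Suppose also that Assumption~\ref{a:2} holds, $\ell^{18}/n\to0$, $c/\ell\le\alpha\le1/2$, and $\CV(\hat\lambda_{\CV})<\infty$ with probability tending to one. Then for $\hat\lambda=\hat\lambda_{\rm BCV}$, with any number of bootstrap draws, {\rm(a)} and {\rm(b)} hold without the conditions on $D_n$.
\end{enumerate}
\end{proposition}

Part (a) gives the conclusion of JT's Proposition 3.2 for every selection event whose probability stays away from zero. Their rate conditions imply $(L^3+\ell^{18})/n\to0$: they force $p\le n$ and $m^3(\log2p)^3/n\to0$, and one may take $m\le d+p$ with $d$ fixed. For coefficients and logit AMEs with the grouped covariance estimator, parts (a) and (c) therefore contain their proposition and extend it to BCV. Part (b) gives model-conditional validity for growing models, whereas their Corollary 3.3 requires bounded size.

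\begin{proposition}[Cross-validation needs a correction]\label{p:fail}
There are correctly specified logit models satisfying Assumptions~\ref{a:1} and~\ref{a:2}, with $d=p=1$, $K=10$, $N=2$ and $\hat\lambda=\hat\lambda_{\CV}$, in which the 95\% interval $\mathrm{CI}^{\rm JT}$ for the slope has limiting coverage
\begin{enumerate}[label={\rm(\alph*)}]
\item below $0.88$ given $\hat M=\{1,2\}$, when the true slope is zero;
\item below $0.01$ given $\hat M=\{1,2\}$ and $\hat\sg_2=1$, for a true slope of order $n^{-1/2}$.
\end{enumerate}
In each case the conditioning event has positive limiting probability.
\end{proposition}

To state the conditions, let $\dot\rho_M=\sum_i\E[w_i\nabla h_M(x_i,\theta_M^*)]/\sum_i\E w_i$ and $\eta_M=[\E\hat H(\theta_M^*)]_M^-\dot\rho_M$, and put
\[
\omega_{i,M}=\eta_M^\top s_i(\theta_M^*)+\frac{w_i\{h_M(x_i,\theta_M^*)-\rho_M\}}{\E\hat w},\qquad
\sigma_M^2=\frac1n\sum_i\Var(\omega_{i,M}).
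\]

\begin{assumption}[Sampling and model regularity]\label{a:1}
For a constant $C_0$ and all $n$, $i$ and $M\in\cM$:
\begin{enumerate}[label={\rm(\alph*)}]
\item The observations are independent and $\|x_i\|_{\psi_2}\le C_0$. Almost surely, $\|x_i\|_\infty$, $|y_i|$, $w_i$ and $1/w_i$ are at most $C_0$, and $w_i>0$.
\item $\theta_M^*$ exists, $|x_i^\top\theta_M^*|\le C_0$ almost surely, and $\lambda_{\min}(\Var\{\sqrt nS(\theta_M^*)\})\ge1/C_0$.
\item $\sigma_M\ge1/C_0$, and $h_M$ is twice continuously differentiable in $\theta$. For $\theta,u$ supported on $M$ with $\|\theta-\theta_M^*\|_2\le1=\|u\|_2$, its directional derivatives satisfy $|\partial_u^jh_M(x_i,\theta)|\le C_0(1+|x_i^\top u|)^j$ for $j=0,1,2$.
\item $n_i\ge\max(2,n/C_0)$, and $\E\omega_{i,M}$ is constant within each group.
\end{enumerate}
\end{assumption}

Let $S_k$ and $\hat H_k$ be defined as $S$ and $\hat H$, with $(K/n)\sum_{i\in I_k}$ in place of $n^{-1}\sum_i$.

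\begin{assumption}[Folds and grid]\label{a:2}
We have $2\le K\le C_0$, $\lambda_1\le C_0\sqrt{\ell/n}$ and $\sqrt n(\lambda_l-\lambda_{l+1})\ge1/(C_0N^2)$. At every $\theta_M^*$ with $M\in\cM$, and for every $k$,
\[
\|\E S_k-\E S\|_2+\|\E\hat H_k-\E\hat H\|_2\le C_0\sqrt{L/n},\qquad \lambda_{\min}(\Var\{\sqrt nS_k\})\ge1/C_0 .
\]
\end{assumption}

\subsection{Verification of the conditions}

Assumption~\ref{a:1}(a) and (b), and the bound on $\sigma_M$, follow from JT's Assumption 1. Part (d) follows from their conditions for the grouped covariance estimator. Parts (a) and (b) give
\begin{equation}\label{e:eig}
CI\succeq\E\hat H(\theta_M^*)\succeq\frac cn\sum_i\E x_ix_i^\top\succeq c'\Var\{\sqrt nS(\theta_M^*)\}\succeq c''I .
\end{equation}
As $|x_i^\top\theta_M^*|\le C_0$, it follows that $\|\theta_M^*\|_2\le C$. The derivative bounds in (c) therefore hold for coefficients. They also hold for logit marginal effects, because the logistic function has bounded derivatives.

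Under stratified sampling, observations are identically distributed within strata of sizes $n_h\ge cn$. The conditions on the folds then hold for small $\ell/n$ if every fold contains $n_h/K+O(\sqrt{n\ell})$ units of stratum $h$. By Hoeffding's inequality, a random partition into equal folds has this property with probability $1-O(1/n)$. The results apply conditionally on such a partition.

\section{Conclusion}\label{s:conc}

Selective inference in survey-weighted GLMs remains possible with a data-driven penalty and $p\gg n$. BCV requires no change to the polyhedral interval. CV does, and tilting the weights supplies the change.

We do not claim that the exponents are sharp. The CV result restricts the growth of $m$ more than JT's sign-conditional result does, and it requires a finite grid. We treat the grouped covariance estimator, and not JT's general class of estimators, which includes replicate weights. The finite-sample behavior of the correction has not been studied here.

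\appendix
\section{Proofs}

We write $\nu=\sqrt n\lambda\le C\sqrt\ell$ for a rescaled penalty, and put $r=(mL/n)^{1/2}$. We may assume that $L^3/n$ is below a small constant, so that $r\sqrt L$ is small. When CV plays no role, take $K=1$ and ignore all statements about training fits.

A vector is \emph{sparse} if it has at most $2m$ nonzero entries. Let
\[
\|z\|_*=\max\{u^\top z:u\text{ sparse},\ \|u\|_2=1\}.
\]
For a tuple of vectors and scalars, $\|\cdot\|_*$ is the largest norm of a component. The open $\epsilon$-neighborhood of a set $B$ in this norm is $B^\epsilon$. For a tuple $\bm z=(z_1,\dots,z_K)$, $z_0$ is the mean of its entries and $z_{-k}$ is their mean without $z_k$.

There are at most $(2p+1)^m\le e^L$ small labels. Taking a $1/4$-net on each support gives a net of the sparse unit vectors with at most $e^{CL}$ points.

\subsection{Auxiliary bounds}\label{s:aux}

\paragraph{Step 1: Concentration.}
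Put $\psi_{i,M}=(\omega_{i,M}-\E\omega_{i,M})/\sigma_M$ and $T_M=n^{-1/2}\sum_i\psi_{i,M}$. For unit $u$, the following variables, evaluated at $\theta_M^*$, are uniformly sub-Gaussian:
\[
1,\quad w_i,\quad u^\top x_i,\quad u^\top s_i,\quad w_ia''(x_i^\top\theta)u^\top x_i,\quad w_ih_M,\quad w_iu^\top\nabla h_M,\quad\psi_{i,M}.
\]
Bernstein's inequality and a union bound over the nets give an event $\cG$, with $P(\cG^c)\le1/n$, on which
\begin{equation}\label{e:conc}
\Big|\frac1n\sum_{i\in I}(X_i-\E X_i)\Big|\le C\sqrt{L/n}.
\end{equation}
Here $X_i$ is any product of two listed variables, with any models in $\cM$ and any sparse unit vectors, and $I$ is a fold, a group or the sample.

Fix a constant $A$. If $\delta$ is sparse and $\|\delta\|_2\le A\sqrt L$, then $\max_i|x_i^\top\delta|/\sqrt n\le CAr$. Hence, on $\cG$ and for sparse unit $u,u'$,
\begin{equation}\label{e:hess}
\big|u^\top\{\hat H_k(\theta_M^*+\delta/\sqrt n)-\E\hat H(\theta_M^*)\}u'\big|\le C_Ar .
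\end{equation}
This remains true if each weight in $\hat H_k$ is multiplied by a factor $1+O(r)$.

\paragraph{Step 2: A common center.}
Let $f$ be convex, let $\hat b$ minimize $f+\nu|\cdot|_1$, and let $\hat b-b^*$ be sparse with direction $u$. Suppose that $|u^\top\nabla f(b^*)|\le C\sqrt L$, and that $u^\top\nabla^2f(b^*+tu)u\ge c$ for $0\le t\le A\sqrt L$. The slope of the objective at such $t$ is at least $ct-C\sqrt L-\nu\sqrt{2m}$. For a large enough constant $A$, convexity gives
\begin{equation}\label{e:loc}
\|\hat b-b^*\|_2\le A\sqrt L .
\end{equation}

Put $f_k(b)=K\sum_{i\in I_k}g_i(b/\sqrt n)$. In the variable $b=\sqrt n\theta$, the full-sample and training fits minimize $f_0+\nu|\cdot|_1$ and $f_{-k}+\nu|\cdot|_1$. Suppose that, on $\cG$, one of them has model $M\in\cM$. Since $\E S(\theta_M^*)$ vanishes on $M$, \eqref{e:conc}, \eqref{e:hess} and Assumption~\ref{a:2} give \eqref{e:loc} with $b^*=\sqrt n\theta_M^*$. The gradient of the loss at the fit has $\|\cdot\|_*$-norm at most $\nu\sqrt{2m}$. The same bounds therefore give
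\begin{equation}\label{e:center}
\|\sqrt n\E S(\theta_M^*)\|_*\le C\sqrt L .
\end{equation}

If no $M\in\cM$ satisfies \eqref{e:center}, then no fit is small on $\cG$, and the sums to be bounded are at most $P(\cG^c)$. Otherwise fix one such model and call its pseudo-true value $\theta^\circ$. This point is deterministic. Put
\[
b^\circ=\sqrt n\theta^\circ,\qquad H=\E\hat H(\theta^\circ),\qquad Z_k=\sqrt nS_k(\theta^\circ),\qquad\bm Z=(Z_1,\dots,Z_K).
\]
On $\cG$ we have $\|\bm Z\|_*\le C\sqrt L$, and by \eqref{e:loc} every small fit is within $C\sqrt L$ of $b^\circ$.

\paragraph{Step 3: Linearization.}
Work on $\cG\cap\{\hat M=M\}$, and let $\hat\delta=\sqrt n(\hat\theta-\theta_M^*)$, so that $\|\hat\delta\|_2\le C\sqrt L$. By Assumption~\ref{a:1}(c) and \eqref{e:conc}, $\hat\rho_M$ has a bounded Hessian near $\theta_M^*$. Thus $\|\nabla\hat\rho_M-\dot\rho_M\|_2\le Cr$ between $\theta_M^*$ and $\hat\theta$. With \eqref{e:hess}, we obtain $\|\hat\eta-\eta_M\|_2\le Cr$ and
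\begin{align*}
\sqrt n\{\hat\rho_M(\hat\theta)-\hat\rho_M(\theta_M^*)\}&=\dot\rho_M^\top\hat\delta+O(r\sqrt L),\\
\sqrt n\,\hat\eta^\top S(\hat\theta)&=\sqrt n\,\eta_M^\top S(\theta_M^*)-\dot\rho_M^\top\hat\delta+O(r\sqrt L).
\end{align*}
Next, $\hat w\{\hat\rho_M(\theta_M^*)-\rho_M\}=n^{-1}\sum_iw_i(h_M-\rho_M)$ has mean $\Cov(\hat w,\hat\rho_M(\theta_M^*))=O(1/n)$, and $\hat w=\E\hat w+O(r)$. Hence $\sqrt n(\tilde\rho-\rho_M)=\sigma_MT_M+O(r\sqrt L)$.

The same estimates give $n^{-1}\sum_i(\hat\omega_i-\omega_{i,M})^2\le Cr^2$ and $|\hat\omega_i|\le C\sqrt m$. Assumption~\ref{a:1}(d) then gives $|\bar\omega_i-\E\omega_{i,M}|\le Cr$. Consequently $\hat\sigma=\sigma_M+O(r)$ and $n^{-1}\sum_i(\hat\psi_i-\psi_{i,M})^2\le Cr^2$.

Let $\hat T=\hat T(\rho_M)$ and $\bm v=\Cov(\bm Z,T_M)$, so that $\|\bm v\|_2\le C$. By \eqref{e:conc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:lin}
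\begin{gathered}
|\hat T-T_M|\le Cr\sqrt L,\qquad\max_i|\hat\psi_i|\le C\sqrt m,\\
\Big\|\frac Kn\sum_{i\in I_k}s_i(\theta^\circ)\hat\psi_i-v_k\Big\|_*+\|\hat v-v_0\|_*\le Cr .
\end{gathered}
\end{equation}

\subsection{Reduction to a quadratic problem}

For $z\in\mathbb R^{d+p}$, let
\[
J_z(b)=\tfrac12(b-b^\circ)^\top H(b-b^\circ)-z^\top(b-b^\circ).
\]
Let $b_\nu(z)$ minimize $J_z+\nu|\cdot|_1$, and let $u_\nu(z)=z-H(b_\nu(z)-b^\circ)$ be the corresponding subgradient of the penalty. Subgradients are monotone, so
\begin{equation}\label{e:mono}
\Delta^\top H\Delta\le\Delta^\top(z-z'),\qquad\Delta=b_\nu(z)-b_\nu(z').
\end{equation}
By \eqref{e:eig}, $b_\nu$ is continuous, and $\|\Delta\|_2\le C\|z-z'\|_*$ if both vectors are small. The \emph{type} of a vector is its label if it is small, and ``large'' otherwise.

The quadratic version of the CV criterion is $Q_l(\bm z)=\sum_kJ_{z_k}(b_{\nu_l}(z_{-k}))$, with $Q_l=\infty$ if one of these fits is large. For $l\ne l'$, a \emph{cell} is the set of $\bm z$ on which the $2K$ fits entering $Q_l$ and $Q_{l'}$ have prescribed types. It is \emph{proper} if no type is large and at least one has $\sg\ne0$.

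Call $\bm z$ \emph{$\epsilon$-stable for $(l,l')$} if the ball $\{\bm z\}^\epsilon$ lies in one cell and, when that cell is proper, $|Q_l-Q_{l'}|>\epsilon^2$ on the ball. The comparison between $l$ and $l'$, with ties going to the larger penalty, has a constant outcome on such a ball.

Call a convex function $f$ \emph{regular at $z$} if $\|z\|_*\le C\sqrt L$, $\|\nabla f(b^\circ)+z\|_*\le Cr\sqrt L$, and $\nabla^2f(b^\circ+\delta)-H$ obeys the bound in \eqref{e:hess}, with $A$ large enough for \eqref{e:loc}. For sparse $\delta$ with $\|\delta\|_2\le A\sqrt L$, integration gives
\begin{equation}\label{e:reg}
\|\nabla(f-J_z)(b^\circ+\delta)\|_*\le\epsilon_0:=Cr\sqrt L,\qquad
|(f-J_z)(b^\circ+\delta)-f(b^\circ)|\le C\epsilon_0\sqrt L .
\end{equation}
Regularity is preserved by averaging, and on $\cG$ the loss $f_k$ is regular at $Z_k$.

On $\cG\cap\{\hat M=M\}$ and for $|t|\le C\sqrt L$, \eqref{e:hess} and \eqref{e:lin} give two more examples. The loss $f_k$ with weights $w_i(t)$ is regular at $Z_k+tv_k$. With $\hat b=\sqrt n\hat\theta$, the function
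\[
\tilde f_t(b)=\tfrac12(b-\hat b)^\top\hat H(b-\hat b)-\{\sqrt nS(\hat\theta)+t\hat v\}^\top(b-\hat b)
\]
is regular at $Z_0+tv_0$. The constants are fixed in this order: the range of $t$, the bound on $\|z\|_*$, the radius $A$, and $\epsilon_0$.

\begin{lemma}\label{l:red}
Let $f$ be regular at $z$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\hat b$ is a small minimizer of $f+\nu|\cdot|_1$, then $\hat b=b_\nu(z')$ and $-\nabla f(\hat b)=u_\nu(z')$ for some $z'$ with $\|z'-z\|_*\le\epsilon_0$.
\item If $b_\nu$ has a constant small label on $\{z\}^{2\epsilon_0}$, then $f+\nu|\cdot|_1$ has a unique minimizer. It has that label and is within $C\epsilon_0$ of $b_\nu(z)$.
\item Let $\epsilon\ge2\epsilon_0$ and $\epsilon^2\ge C\epsilon_0\sqrt L$. Suppose the $k$th fold loss is regular at $z_k$ for each $k$, and $\bm z$ is $\epsilon$-stable for $(l,l')$. Then CV ranks $l$ and $l'$ as $Q(\bm z)$ does.
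\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $z'=H(\hat b-b^\circ)-\nabla f(\hat b)$ and use \eqref{e:loc} and \eqref{e:reg}.

For (ii), apply \eqref{e:loc} to $J_{z'}$. By \eqref{e:reg}, the continuous map
\[
z'\mapsto H(b_\nu(z')-b^\circ)-\nabla f(b_\nu(z'))
\]
sends the closed $\epsilon_0$-ball about $z$ into itself. Brouwer's theorem gives a fixed point $z'$, and $\hat b=b_\nu(z')$ satisfies the KKT conditions for $f$. Its inactive constraints are strict, since the label is constant near $z'$.

By convexity, any other minimizer $b$ has $\nu|b|_1+\nabla f(\hat b)^\top b\le0$, so it vanishes outside the model of $\hat b$. By \eqref{e:loc} and the Hessian bound, $f$ is strictly convex between $b$ and $\hat b$. Thus $b=\hat b$. The distance bound follows from \eqref{e:mono}.

For (iii), parts (i) and (ii) show that the two criteria are infinite at the same penalties. If all types have $\sg=0$, each fit at the smaller penalty also solves the problem with the larger one, so both criteria tie. In a proper cell, (ii) and \eqref{e:reg} show that $K\{\CV(\lambda_l)-\CV(\lambda_{l'})\}$ is within $C\epsilon_0\sqrt L$ of $Q_l-Q_{l'}$.
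\end{proof}

\subsection{A coupling by exponential tilting}

The next lemma moves $\bm Z$ in a prescribed direction. Its main error is multiplicative, which will allow us to sum over $e^L$ selection events.

\begin{lemma}\label{l:tilt}
Fix $A\ge1$. The following hold for all Borel sets $B$, with $C$ depending on $A$ and $c$ independent of $A$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\kappa\in\{\ell,L\}$, $\|\bm a\|_2\le\kappa^{-1/2}$ and $\epsilon\ge Cn^{-1/4}\sqrt L$, then
\[
P(\bm Z\in B)\le C\{P(\bm Z-\bm a\in B^\epsilon)+e^{-A\kappa}\}.
\]
\item Let $\bm Y=(\bm Z,T_M)$ and $\bm Y^\sharp=(\bm Z+(\xi-T_M)\bm v,\xi)$, where $\xi\sim N(0,1)$ is independent of the data. If $1\le R\le A\sqrt L$ and $Cn^{-1/4}\sqrt{RL}\le\epsilon\le1/R$, then
\[
P(\bm Y^\sharp\in B)\le e^{CR\epsilon}P(\bm Y\in B^\epsilon)+Ce^{-cR^2}.
\]
The same holds with $\bm Y$ and $\bm Y^\sharp$ interchanged.
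\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bm Y=n^{-1/2}\sum_iY_i$, where $Y_i$ is a uniformly sub-Gaussian function of observation $i$. Let $\chi_i$ be centered functions of observation $i$ with $\|\chi_i\|_{\psi_2}\le CR$. Put $\Psi=n^{-1/2}\sum_i\chi_i$ and $\varrho_i=e^{\chi_i/\sqrt n}/\E e^{\chi_i/\sqrt n}$. Taylor expansion gives $\|\varrho_i-1-\chi_i/\sqrt n\|_{L^2}\le CR^2/n$ and
\begin{equation}\label{e:lr}
\prod_i\varrho_i=e^{\Psi-\kappa_0},\qquad0\le\kappa_0=\tfrac12\Var\Psi+O(R^3/\sqrt n).
\end{equation}

Independently over $i$, couple observation $i$ maximally with an observation having density $\varrho_i$ relative to its law. Let $Y_i'$ and $\bm Y'$ be the same functions of the new observations. On the event that the two observations differ, their laws have densities $(1-\varrho_i)_+$ and $(\varrho_i-1)_+$. For a unit vector $u$ and $D_i=u^\top(Y_i'-Y_i)$, it follows that
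\begin{align*}
\E|D_i|^j&\le2^{j-1}\E\big[|u^\top Y_i|^j|\varrho_i-1|\big]\le j!\,C^jR/\sqrt n\qquad(j\ge2),\\
\E D_i&=n^{-1/2}\E[u^\top Y_i\chi_i]+O(R^2/n).
\end{align*}
Bernstein's inequality bounds $n^{-1/2}|\sum_i(D_i-\E D_i)|$ by $C(n^{-1/4}\sqrt{Rx}+x/\sqrt n)$ with probability at least $1-2e^{-x}$. Take $x$ to be a large multiple of $L$, and use the nets and $L^2\le n$. For any fixed $A'$, we obtain
\begin{equation}\label{e:couple}
P\big(\|\bm Y'-\bm Y-\Cov(\bm Y,\Psi)\|_*\ge Cn^{-1/4}\sqrt{RL}\big)\le e^{-A'L}.
\end{equation}

For (i), take $R=1$ and $\Psi=\bm a^\top\Var(\bm Z)^{-1}(\bm Z-\E\bm Z)$, so that $\Cov(\bm Z,\Psi)=\bm a$. The inverse is bounded because the folds are independent. Let $E=\{\bm Z-\bm a\in B^\epsilon\}$. By \eqref{e:lr} and \eqref{e:couple}, $P(\bm Z\in B)\le\E[1_Ee^\Psi]+e^{-AL}$. H\"older's inequality gives
\[
\E[1_Ee^\Psi]\le P(E)^{1-1/\kappa}e^{C\kappa\|\bm a\|_2^2}\le Ce^A\{P(E)+e^{-A\kappa}\}.
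\]

For (ii), write $T=T_M$ and $\bar{\bm v}=(\bm v,1)$. At a cost of $Ce^{-cR^2}$, assume that the last coordinate lies in $[-R,R]$ on $B$. For every Borel set $B'$,
\[
P(\bm Y^\sharp\in B')=\int\E[1_{B'}(\bm Y+t\bar{\bm v})\phi(T+t)]\,dt,\qquad
P(\bm Y\in B')=\int\E[1_{B'}(\bm Y)\phi(T-t)]\,dt .
\]
For $B'=B$, the range $|t|>2R$ contributes at most $Ce^{-cR^2}$ to either integral.

For $|t|\le2R$, use the coupling with $\Psi=tT$, and let $T'$ be the last coordinate of $\bm Y'$. Since $\phi(T)e^{tT-t^2/2}=\phi(T-t)$, \eqref{e:lr} gives
\[
\E[1_{B'}(\bm Y')\phi(T')]=e^{O(R\epsilon)}\E[1_{B'}(\bm Y)\phi(T-t)].
\]
Outside the event in \eqref{e:couple}, if one of $\bm Y'$ and $\bm Y+t\bar{\bm v}$ lies in $B$, then the other lies in $B^\epsilon$ and $\phi(T')=e^{O(R\epsilon)}\phi(T+t)$. Integrating over $t$, with $A'$ large, proves both inequalities.
\end{proof}

\subsection{Near ties are unlikely}

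For $j>d$, let $F_{j,\pm}$ be the set of $z$ such that $b_\nu(z)$ is small, $b_\nu(z)_j=0$ and $u_\nu(z)_j=\pm\nu$. Let $F_\nu$ be the union of these sets. By continuity, the type of $b_\nu$ is locally constant outside $F_\nu$. It is therefore constant on any ball that misses $F_\nu$.

\begin{lemma}\label{l:kkt}
Let $W$ be $Z_0$ or one of the $Z_{-k}$. If $\epsilon\ge Cn^{-1/4}\sqrt L$, then $P(W\in F_\nu^\epsilon)\le CL\epsilon$.
\end{lemma}

\begin{proof}
We treat $F_j=F_{j,+}$; the other sign is symmetric. Suppose that $z-te_j\in F_j^{2\epsilon}$ and $z-t'e_{j'}\in F_{j'}^{2\epsilon}$. Choose $\tilde z\in F_j$ and $\tilde z'\in F_{j'}$ within $2\epsilon$ of these points. Then $\tilde z-\tilde z'=t'e_{j'}-te_j+e$, with $\|e\|_*\le4\epsilon$.

If $\Delta=b_\nu(\tilde z)-b_\nu(\tilde z')$ vanishes at $j$ and $j'$, then \eqref{e:mono} gives $\|\Delta\|_2\le C\epsilon$. In that case
\begin{equation}\label{e:count}
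\big|u_\nu(\tilde z)_j-u_\nu(\tilde z')_j+t-t'1(j=j')\big|\le C_1\epsilon .
\end{equation}
Restrict $t$ and $t'$ to positive multiples of $2C_1\epsilon$. If $j=j'$, then $\Delta_j=0$ and \eqref{e:count} forces $t=t'$. If $j\ne j'$, then \eqref{e:count} is impossible, because $u_\nu(\tilde z)_j=\nu\ge u_\nu(\tilde z')_j$. So $j'$ is in the support of $b_\nu(\tilde z)$, or $j$ is in the support of $b_\nu(\tilde z')$.

Suppose that $g$ indices $j$ occur for a given $z$, and fix one point $\tilde z$ for each. Every pair of indices uses an entry of one of $g$ supports, so $\binom g2\le gm$ and $g\le2m+1$. We have shown that
\[
\sum_j\sum_t1(z-te_j\in F_j^{2\epsilon})\le2m+1\qquad\text{for every }z .
\]
Apply Lemma~\ref{l:tilt}(i) with $\kappa=\ell$ and $\bm a=(te_j,\dots,te_j)$, and average over the admissible $t\le(K\ell)^{-1/2}$. If there are none, the claim is trivial. Otherwise there are at least $c/(\epsilon\sqrt\ell)$ of them, and
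\[
\sum_jP(W\in F_j^\epsilon)\le C\{(2m+1)\epsilon\sqrt\ell+pe^{-\ell}\}\le CL\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:nondeg}
On a nonempty proper cell, $Q_l-Q_{l'}$ equals a polynomial $q$ of degree at most two in at most $2K^2m$ coordinates, with $\|\nabla^2q\|_2\le C$. Either some diagonal entry of $\nabla^2q$ has absolute value at least $c$, or $q$ is affine and $|q(0)|\ge c/N^4$.
\end{lemma}

\begin{proof}
Let $\nu=\nu_l>\nu'=\nu_{l'}$, and let the prescribed labels be $(M_k,\sg_k)$ and $(M_k',\sg_k')$. Put $P_k=H_{M_k}^-$. On the cell, the fits are $b_k=P_k(z_{-k}+Hb^\circ-\nu\sg_k)$, and similarly for $b_k'$. This proves the first claim. The $(k,k)$ block of $\nabla^2q$ is
\[
(K-1)^{-2}\sum_{k'\ne k}(P_{k'}-P_{k'}').
\]
Each $P_k-P_k'$ is a linear combination of these blocks with bounded coefficients. If $M_k\ne M_k'$, then $P_k-P_k'$ has a diagonal entry of absolute value at least $1/\lambda_{\max}(H)$. This gives the first alternative.

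Now suppose that $M_k=M_k'$ for all $k$. Then $b_k-b_k'=P_k(\nu'\sg_k'-\nu\sg_k)$ is constant, and
\[
q(\bm z)=\sum_kq_k+\sum_k(z_{-k}-z_k)^\top(b_k-b_k'),\qquad q_k=J_{z_{-k}}(b_k)-J_{z_{-k}}(b_k').
\]
Here $q_k=\frac12(\nu^2\sg_k^\top P_k\sg_k-\nu'^2\sg_k'^\top P_k\sg_k')$ is also constant. Evaluate it at a point of the cell. Adding the optimality inequalities for $b_k$ and $b_k'$ gives $|b_k|_1\le|b_k'|_1$. Strong convexity of the objective minimized by $b_k'$ then gives $q_k\ge c\|b_k-b_k'\|_2^2$. Some $\sg_k$ is nonzero, so $q(0)=\sum_kq_k\ge c(\nu-\nu')^2\ge c/N^4$.
\end{proof}

\begin{lemma}\label{l:cv}
Let $\epsilon$ be a large constant multiple of $Ln^{-1/4}$, and let $N^{16}L^{10}/n$ be small enough. For each pair $l\ne l'$,
\[
P\big(\bm Z\text{ is not $\epsilon$-stable for }(l,l')\big)\le C(L^{10}/n)^{1/8}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon_1=\epsilon^{1/2}L^{-1/4}$, so that $\epsilon\le\epsilon_1\le L^{-1/2}$. By Lemma~\ref{l:kkt}, with probability at least $1-CL\epsilon_1$, the ball $\{\bm Z\}^{2\epsilon_1}$ lies in one cell and $\|\bm Z\|_*\le C\sqrt L$.

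Consider a proper cell $\mathcal C$ with polynomial $q$. Let $B$ be the set of $\bm z$ such that $\|\bm z\|_*\le C\sqrt L$, $\{\bm z\}^{2\epsilon_1}\subset\mathcal C$, and $|q|\le\epsilon^2$ somewhere in $\{\bm z\}^\epsilon$. It remains to sum $P(\bm Z\in B)$ over the cells. We may assume that $B$ is nonempty.

On the coordinates that enter $q$, the Euclidean norm is at most $C\|\cdot\|_*$. Taylor's formula therefore gives
\begin{equation}\label{e:near}
|q|\le C\max(\epsilon\|\nabla q\|_2,\epsilon^2)\qquad\text{on }B^\epsilon .
\end{equation}
Let $\bm a$ have independent $N(0,\varsigma^2)$ entries on these coordinates and zeros elsewhere, where $\varsigma=\epsilon_1/(2K\sqrt m)$. Then $P(\|\bm a\|_2\le\epsilon_1)\ge1/2$. We claim that
\begin{equation}\label{e:claim}
P(\bm z-\bm a\in B^\epsilon)\le C\epsilon/\varsigma\qquad\text{for every }\bm z .
\end{equation}
By Lemma~\ref{l:kane}, $|q|\le C\epsilon\|\nabla q\|_2$ holds at $\bm z-\bm a$ with probability at most $C\epsilon/\varsigma$. For the term $\epsilon^2$ in \eqref{e:near}, we use the two alternatives of Lemma~\ref{l:nondeg}.

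In the first, the set $\{|q|\le C\epsilon^2\}$ has length at most $C\epsilon$ on every line in one coordinate direction. Its probability is thus at most $C\epsilon/\varsigma$.

In the second, $B\ne\varnothing$ implies $c/N^4\le\epsilon^2+C\sqrt L\|\nabla q\|_2$. Since $N^4\epsilon\sqrt L$ is small, $\|\nabla q\|_2\ge\epsilon$, and the term $\epsilon^2$ is redundant. This proves \eqref{e:claim}.

If $\|\bm a\|_2\le\epsilon_1$ and $\bm Z-\bm a\in B^\epsilon$, then $\bm Z\in\mathcal C$. Apply Lemma~\ref{l:tilt}(i) with $\kappa=L$ and $A=2K+1$, and average over such $\bm a$. By \eqref{e:claim},
\[
P(\bm Z\in B)\le C\{(\epsilon/\varsigma)P(\bm Z\in\mathcal C)+e^{-(2K+1)L}\}.
\]
The proper cells are disjoint, and there are at most $e^{2KL}$ of them. The probability of instability is therefore at most
\[
C(L\epsilon_1+\epsilon\sqrt L/\epsilon_1)\le C\epsilon^{1/2}L^{3/4}\le C(L^{10}/n)^{1/8}.\qedhere
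\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:cv}}\label{s:main}

The sum in the proposition is at most one, so we may assume that $N^{16}L^{10}/n$ is small. Take $R=A\sqrt L$, with $A$ so large that $e^{-cR^2}\le e^{-2L}$ in Lemma~\ref{l:tilt}. Take $\epsilon$ to be a large constant multiple of $Ln^{-1/4}$. Since $rL\le L^2/\sqrt n$, this choice meets the requirements of Lemmas~\ref{l:red} and~\ref{l:tilt}.

Fix an outcome $o=(l,M,\sg)$. Write $E_o$ for its event, $\nu=\nu_l$, $\mathcal T=\mathcal I_{\CV}$ and $U=U^{\CV}$.

\paragraph{Step 1: Inner and outer sets.}
With $b=H_M^-(z+Hb^\circ-\nu\sg)$, the KKT slacks are
\[
\sg_jb_j\quad(j\in M,\ j>d),\qquad\nu\pm\{z-H(b-b^\circ)\}_j\quad(j\notin M).
\]
Let $\mu(z)$ be their minimum, divided by a constant so that $\mu$ is $1$-Lipschitz for $\|\cdot\|_*$. The function $\mu$ is concave, and $\mu(z)>0$ implies that $b_\nu(z)$ has label $(M,\sg)$. For tuples, put $\mu(\bm z)=\mu(z_0)$.

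Let $\mathcal W$ be the set of $\bm z$ at which $Q$ selects $l$. Let $\mathcal S(\delta)$ be the set of points that are $\delta$-stable for all pairs $(l,l')$. Define
\[
\In(\delta)=\{\mu\ge\delta\}\cap\mathcal S(\delta)\cap\mathcal W,\qquad
\Out(\delta)=\{\mu\ge-\delta\}\cap(\mathcal W\cup\mathcal S(\delta)^c).
\]
Then $\In(\delta+\epsilon)^\epsilon\subset\In(\delta)$ and $\Out(\delta)^\epsilon\subset\Out(\delta+\epsilon)$. By Lemma~\ref{l:red},
\begin{equation}\label{e:in}
\cG\cap\{\bm Z\in\In(\epsilon)\}\subset E_o .
\end{equation}

Now work on $\cG\cap E_o$, with $|t|\le2R$. The inequalities defining $\mathcal I$ are the KKT conditions for $\tilde f_t$ at $\hat b+t\hat H_M^-\hat v$, with weak sign constraints. Lemma~\ref{l:red}(i) and (ii) give
\begin{equation}\label{e:poly}
\mu(Z_0+tv_0)\ge\epsilon\ \Longrightarrow\ t\in\mathcal I\ \Longrightarrow\ Z_0+tv_0\in\{\mu\ge0\}^\epsilon .
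\end{equation}
Applying part (iii) to the tilted fold losses, we obtain
\begin{equation}\label{e:sand}
\bm Z+t\bm v\in\In(\epsilon)\ \Longrightarrow\ t\in\mathcal T\ \Longrightarrow\ \bm Z+t\bm v\in\Out(\epsilon).
\end{equation}
Also $|\hat T-T_M|\le\epsilon$, by \eqref{e:lin}.

\paragraph{Step 2: A set on which the pivot is small.}
For $\bm y=(\bm z,\tau)$, define
\begin{align*}
I_{\bm y}&=\{\tau':|\tau'|\le R\text{ and }\bm z+(\tau'-\tau)\bm v\in\In(2\epsilon)\},\\
O_{\bm y}&=\{\tau':|\tau'|>R\text{ or }\bm z+(\tau'-\tau)\bm v\in\Out(2\epsilon)\}.
\end{align*}
These sets depend on $\bm y$ only through $\bm z-\tau\bm v$. For $x\in[0,1]$, let
\[
B_x=\{\bm y:\tau\in I_{\bm y},\ \gamma(O_{\bm y}\cap(-\infty,\tau])\le x\gamma(I_{\bm y})\}.
\]
On $B_x$ we have $\gamma(I_{\bm y})>0$, because $O_{\bm y}$ contains a left half-line.

Suppose that $\cG$ holds and that $\bm Y$ is within $\epsilon$ of some $\bm y\in B_x$. Then $E_o$ holds by \eqref{e:in}. Moreover $I_{\bm y}\subset\tau+\mathcal T\subset O_{\bm y}$ by \eqref{e:sand}, and $|\hat T-\tau|\le2\epsilon$. A shift by at most $2\epsilon$ changes the Gaussian measure of a subset of $[-R,R]$, or of $(-\infty,-R)$, by a factor $e^{O(R\epsilon)}$. Hence $U\le xe^{CR\epsilon}$. It follows that
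\begin{equation}\label{e:low}
P(U\le xe^{CR\epsilon},E_o)\ge P(\bm Y\in B_x^\epsilon)-P(\bm Z\in\In(\epsilon),\cG^c).
\end{equation}

\paragraph{Step 3: The Gaussian calculation.}
Write $\bm Y^\sharp=(\bm Z^\sharp,\xi)$, and condition on $\bm Z-T_M\bm v$. The sets $I=I_{\bm Y^\sharp}$ and $O=O_{\bm Y^\sharp}$ are then fixed, and $\xi$ is standard normal. We have $\bm Y^\sharp\in B_x$ whenever $\xi\in I$ and $\gamma(I\cap(-\infty,\xi])\le x\gamma(I)-\gamma(O\setminus I)$. The conditional probability of this event is at least
\[
x\gamma(I)-\min\{\gamma(I),\gamma(O\setminus I)\}.
\]

Let $\pi_j$ be the conditional probability that $\mu(\bm Z^\sharp)\ge j\epsilon$. Let $\pi'$ be the conditional probability that $\mu(\bm Z^\sharp)\ge2\epsilon$ and $\bm Z^\sharp\notin\mathcal S(2\epsilon)$. Then
\[
\gamma(I)\le\pi_2,\qquad\gamma(O\setminus I)\le\pi_{-2}-\pi_2+\pi'+2e^{-R^2/2}.
\]
Since $\mu$ is concave and marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), $\pi_{-2}\pi_6\le\pi_2^2$. Considering the cases $\pi_6\le\pi_2/2$ and $\pi_6>\pi_2/2$ gives
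\[
\min(\pi_2,\pi_{-2}-\pi_2)\le2(\pi_2-\pi_6).
\]
This replaces a layer outside the polyhedron, which may overlap the layers of other labels, by a layer inside it. With $\mathcal N=\{\mu\ge2\epsilon\}\setminus(\{\mu\ge6\epsilon\}\cap\mathcal S(2\epsilon))$, we conclude that
\begin{equation}\label{e:gauss}
P(\bm Y^\sharp\in B_x)\ge xP(\bm Z^\sharp\in\In(2\epsilon))-3P(\bm Z^\sharp\in\mathcal N)-2e^{-R^2/2}.
\end{equation}

\paragraph{Step 4: Transfer to the sample.}
Put $p_o=P(\bm Z\in\In(3\epsilon))$, and define
\begin{align*}
\mathcal B_o&=\big((E_o\cap\cG)\cup\{\mu(\bm Z)>0\}\big)\cap\{\mu(\bm Z)<7\epsilon\text{ or }\bm Z\notin\mathcal S(3\epsilon)\},\\
\Delta_o&=R\epsilon\,p_o+P(\mathcal B_o)+P\big(\cG^c\cap(E_o\cup\{\bm Z\in\In(\epsilon)\})\big)+e^{-cR^2}.
\end{align*}
Note that $\{\bm Z\in\mathcal N^\epsilon\}\subset\mathcal B_o$. Apply Lemma~\ref{l:tilt}(ii) to each probability in \eqref{e:gauss}, combine with \eqref{e:low}, and replace $x$ by $xe^{-CR\epsilon}$. This gives
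\[
P(U\le x,E_o)\ge xp_o-C\Delta_o .
\]
The same argument with right half-lines gives $P(U>x,E_o)\ge(1-x)p_o-C\Delta_o$. By \eqref{e:sand} at $t=0$, $P(E_o)\le p_o+P(\mathcal B_o)+P(E_o\cap\cG^c)$. These three inequalities yield
\begin{equation}\label{e:master}
\err(U,E_o)\le C\Delta_o .
\end{equation}

\paragraph{Step 5: Summation over outcomes.}
The events $E_o$ are disjoint, and so are the sets $\In(\epsilon)$ belonging to different outcomes. For fixed $l$, each sample point lies in at most two of the events $\mathcal B_o$.

Suppose that $\mathcal B_o$ holds and $\mu(\bm Z)<7\epsilon$. By \eqref{e:poly}, some $z$ within $\epsilon$ of $Z_0$ has $0\le\mu(z)<8\epsilon$. If its smallest slack belongs to an inactive index $j$, move $z_j$ until that constraint binds. If it belongs to an active index, subtract $b_\nu(z)_jHe_j$ from $z$. In both cases we reach $F_\nu$ by a move of length at most $C\epsilon$, so $Z_0\in F_\nu^{C\epsilon}$.

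Apply Lemma~\ref{l:kkt}, and Lemma~\ref{l:cv} with $3\epsilon$ in place of $\epsilon$. We obtain
\[
\sum_o\Delta_o\le C\big\{R\epsilon+NL\epsilon+N(N-1)(L^{10}/n)^{1/8}+P(\cG^c)+Ne^{-L}\big\}\le CN^2(L^{10}/n)^{1/8}.
\]
Together with \eqref{e:master}, this proves the proposition.\qed

\subsection{Proof of Corollary~\ref{c:model}}

For each outcome, $|P(\rho_M\in\mathrm{CI}^{\CV},E_o)-(1-\zeta)P(E_o)|\le2\err(U^{\CV},E_o)$. The first claim follows by the triangle inequality.

If the training fits at the uncapped choice are small, that choice equals $\hat\lambda_{\CV}$, and the two procedures return the same model and interval. They therefore differ with probability at most $\pi_n$, which changes the sum by at most $2\pi_n$.\qed

\subsection{Proof of Proposition~\ref{p:bcv}}

\paragraph{Parts (a) and (b).}
Choose a deterministic $d_n$ with $P(D_n>d_n)\to0$, such that $L^{1/2}d_n\to0$ in (a) and $L^{3/2}d_n\to0$ in (b). Intersect $\cG$ with $\{D_n\le d_n\}$. Follow Section~\ref{s:main} with $K=N=1$ and $\mathcal T=\mathcal I$, taking $\mathcal W$ and $\mathcal S(\delta)$ to be the whole space, and with
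\[
\epsilon=C\big(r\sqrt L+n^{-1/4}\sqrt{RL}+\sqrt m\,d_n\big).
\]

Only \eqref{e:in} and \eqref{e:poly} need comment. Apply Lemma~\ref{l:red}(i) and (ii) at $\hat\nu=\sqrt n\hat\lambda$. Changing $\nu$ to $\hat\nu$ changes each slack by at most $C\sqrt m\,d_n$, which gives \eqref{e:in} and the first implication in \eqref{e:poly}. If $z'$ has nonnegative slacks at $\hat\nu$, then $z'+(\nu/\hat\nu-1)u_{\hat\nu}(z')$ has nonnegative slacks at $\nu$ and is within $\sqrt{2m}\,d_n$ of $z'$. This gives the second implication. Thus \eqref{e:master} holds.

For (b), take $R=A\sqrt L$ as before. Step 5 bounds the sum by $CL\epsilon+CP(\cG^c)$, and
\[
L\epsilon\le C\{(L^7/n)^{1/4}+L^{3/2}d_n\}\to0 .
\]

For (a), take $R=\sqrt\ell$. Then
\[
\epsilon\sqrt\ell\le C\{(L^3/n)^{1/2}+(L^2\ell^3/n)^{1/4}+L^{1/2}d_n\}\to0,
\]
because $L^2\ell^3\le L^3+\ell^9$. By \eqref{e:poly}, $\mathcal B_o\subset\{|\mu(Z_0)|\le7\epsilon\}$. The function $\mu$ is the minimum of at most $2p$ affine functions whose gradients have Euclidean norms in $[c,C]$. Theorem~\ref{t:known}(i) therefore gives $P(\mathcal B_o)\le C\{\epsilon\sqrt\ell+(\ell^7/n)^{1/6}\}$, uniformly in $o$. Hence $\max_o\Delta_o\to0$.

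\paragraph{Part (c).}
With probability tending to one the training fits at $\hat\lambda_{\CV}$ are small. By Step 2 of Section~\ref{s:aux}, the center $\theta^\circ$ exists for large $n$, and on $\cG$ these fits are within $C\sqrt{L/n}$ of it. Put $\Sigma=n^{-1}\sum_i\E[s_i(\theta^\circ)s_i(\theta^\circ)^\top]$, whose eigenvalues lie in $[c,C]$. By \eqref{e:conc} and boundedness of the regressors, every entry of $n^{-1}\sum_i\check s_i\check s_i^\top-\Sigma$ is $O(\sqrt{L/n})$.

Let $\Pi$ be the distribution function of $\max_{j>d}|G_j|$ for $G\sim N(0,\Sigma)$. Let $\hat\Pi$ be the conditional distribution function of $\max_{j>d}|n^{-1/2}\sum_i\xi_i\check s_{ij}|$. Theorem~\ref{t:known}(ii) gives $\sup|\hat\Pi-\Pi|\le C\ell^2\sqrt{L/n}=o(1/\ell)$. The Gaussian isoperimetric inequality gives
\[
\Pi^{-1}(x')-\Pi^{-1}(x)\le C\{\Phi^{-1}(x')-\Phi^{-1}(x)\}\qquad(x<x').
\]
Fix $\eta>0$. Uniformly over $x$ with $\min(x,1-x)\ge\eta/\ell$, it follows that $0<\Pi^{-1}(x)\le C_\eta\sqrt\ell$ and, with probability tending to one,
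\[
|\hat\Pi^{-1}(x)-\Pi^{-1}(x)|\le C_\eta\ell^3\sqrt{L/n}.
\]
We have $L^2\ell^6\le L^3+\ell^{18}$ and $L^4\ell^6\le L^6+\ell^{18}$. So the penalty $c_0n^{-1/2}\hat\Pi^{-1}(x)$ satisfies the condition on $D_n$ in (a) or (b), respectively, along every sequence of such $x$.

Jointly with the data, $\hat\lambda_{\rm BCV}$ is distributed as $c_0n^{-1/2}\hat\Pi^{-1}(V)$. Here $V=1-\alpha$, or $V$ is the $\lceil(1-\alpha)B\rceil$th smallest of $B$ uniform variables independent of the data. Markov's inequality for binomial counts gives $P(\min(V,1-V)<\eta/\ell)\le C\eta$. Condition on $V$, let $n\to\infty$, and then let $\eta\downarrow0$.\qed

\subsection{Proof of Proposition~\ref{p:fail}}

Take i.i.d.\ logit data with $w_i=1$ and $x_i=(1,\pm2)$, the two signs being equally likely. Let the true parameter be $(0,h/\sqrt n)$. Use one group, $m=2$, ten folds of equal size up to rounding, and fixed $\nu_1>\nu_2>0$. Both assumptions hold. We may take $\theta^\circ=0$, so that $H=\operatorname{diag}(1/4,1)$.

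The slope coordinates of the $Z_k$ converge jointly to independent $W_k\sim N(h,10)$. By Lemma~\ref{l:nondeg}, the Gaussian limit of $\bm Z$ is almost surely $\epsilon$-stable for some $\epsilon>0$. Lemma~\ref{l:red} and \eqref{e:lin} then show that the outcome and the pivot converge in law to those of the quadratic problem. In that problem the slope fits are soft-thresholded values, and the intercept cancels from $Q_1-Q_2$.

Now let $\nu_1\to\infty$ and $\nu_2\to0$. It suffices to prove strict inequalities in this limit. A positive slope is selected exactly when $W_0>0$ and
\[
0>\sum_k\big(\tfrac12W_{-k}^2-W_kW_{-k}\big)=5\big(\tfrac{19}{81}X-W_0^2\big),\qquad X=\tfrac1{10}\sum_k(W_k-W_0)^2 .
\]
Here $X\sim\chi_9^2$ is independent of $W_0\sim N(h,1)$. This event has positive probability, and on it
\[
1-U^{\rm JT}=\frac{1-\Phi(W_0-h)}{1-\Phi(-h)}.
\]

For (a), take $h=0$. The event has probability $P(t_9>\sqrt{19/9})<0.1$. If $W_0>\Phi^{-1}(0.9875)>2.24$ and $X<21$, then the event occurs and the interval fails to cover. This has probability above $0.0125\times0.975$, so conditional noncoverage exceeds $0.12$. The negative sign is symmetric.

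For (b), take $h<0$. Then $1-U^{\rm JT}\le e^{-|h|W_0}$, so coverage requires $|h|W_0\le\log40$. The conditional density of $W_0$ is proportional to $e^{-|h|x-x^2/2}P(X<81x^2/19)$ for $x>0$. The last factor is at most $Cx^9$, and is asymptotic to a multiple of $x^9$ at zero. As $h\to-\infty$, $|h|W_0$ therefore converges to the Gamma$(10,1)$ law. That law gives $[0,\log40]$ probability $\frac1{40}\sum_{j\ge10}(\log40)^j/j!<0.005$.\qed

\section{Supplementary results}

\begin{theorem}\label{t:known}
Let $k\ge3$; smaller dimensions follow by adding coordinates.
\begin{enumerate}[label={\rm(\roman*)}]
\item \citep[Proposition 2.1 and Lemma A.1]{CCK} Let $W=n^{-1/2}\sum_iX_i$, where the $X_i\in\mathbb R^k$ are independent and centered, $\|X_{ij}\|_{\psi_2}\le C$ and $\Var W_j\ge c$. For all $b\in\mathbb R^k$ and $\epsilon>0$,
\[
P\big(|\max_j(W_j-b_j)|\le\epsilon\big)\le C'\big\{\epsilon\sqrt{\log k}+(\log^7(kn)/n)^{1/6}\big\}.
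\]
\item \citep[Theorem 1.1]{FK} Let $\Sigma$ and $\Sigma'$ be $k\times k$ covariance matrices. Suppose that the eigenvalues of $\Sigma$ lie in $[c,C]$ and that $\max_{j,j'}|\Sigma_{jj'}-\Sigma'_{jj'}|\le\Delta$. Then the probabilities of any rectangle under $N(0,\Sigma)$ and $N(0,\Sigma')$ differ by at most $C'\Delta(\log k)(1+|\log\Delta|)$.
\end{enumerate}
\end{theorem}

The next lemma is the quadratic case of the strong anticoncentration inequality of \citet{Kane}. We include his rotation argument for completeness.

\begin{lemma}\label{l:kane}
Let $q\not\equiv0$ be a polynomial of degree at most two, and let $\xi$ be a standard Gaussian vector. Then $P(|q(\xi)|\le\eta\|\nabla q(\xi)\|_2)\le C\eta$ for all $\eta>0$, with $C$ absolute.
\end{lemma}

\begin{proof}
Assume that $\eta\le1/4$, and let $\xi'$ be an independent copy of $\xi$. Given $\xi$, we have $|\nabla q(\xi)^\top\xi'|\ge\|\nabla q(\xi)\|_2$ with probability at least $0.3$. It therefore suffices to bound $P(|f(0)|\le\eta|f'(0)|)$, where $f(\vartheta)=q(\xi\cos\vartheta+\xi'\sin\vartheta)$. By rotation invariance, $0$ may be replaced by a uniform angle.

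Almost surely $f\not\equiv0$, and $e^{2\mathrm i\vartheta}f(\vartheta)$ is a polynomial in $e^{\mathrm i\vartheta}$ with at most four roots $\zeta_j$. Thus $|f'/f|\le2+\sum_j|e^{\mathrm i\vartheta}-\zeta_j|^{-1}$. The inequality $|f|\le\eta|f'|$ forces $e^{\mathrm i\vartheta}$ to lie within $8\eta$ of a root, which has probability at most $C\eta$.
\end{proof}

\end{document}
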